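# Strategic Decision-Making with Finitely Many Private Types: Minimax Rates with and without Algorithmic Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a strategic MDP, the private types of the agents confound the offline data of a principal. For linear transitions with $n$ features and a $d$-dimensional state, the PLAN algorithm of Yu, Yang and Fan reaches accuracy $\varepsilon$ with about $\tau^2nd/\varepsilon^2$ trajectories, where $\tau$ measures the weakness of the instrument. We determine how far this can be improved when the agents have $m$ types and the features have bounded densities. Up to logarithms, the minimax sample complexity is
$$\frac{nd}{\varepsilon^2}+d\min\Big\{\frac{\tau^2}{\varepsilon^2},\frac1{\varepsilon^4}\Big\}+n\min\Big\{\frac{\tau^2}{\varepsilon^2},\frac1{\varepsilon^{2m}}\Big\}+\min\Big\{\frac{\tau^2}{\varepsilon^2},\frac1{\varepsilon^{4m-2}}\Big\}.$$
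Thus $\tau^2$ never multiplies both dimensions, and polynomially many trajectories suffice with no instrument at all. The types need not be separated, and their dependence on the features may be arbitrary. The exponent $2m$ comes from a list-decoding effect: a finite population can make only a few independent wrong models pass the moment tests of degree $m$.

## 1 Introduction

A decision maker who deals with self-interested agents sees what they report, but not the preferences behind their reports. Contract theory describes this hidden information by a private type. Its basic models have finitely many types, often just two (Laffont and Martimort, 2002).

Yu, Yang and Fan (2022) brought private types into offline reinforcement learning through the *strategic MDP*. The type of an agent affects both the feature that the principal observes and the next state, so ordinary regression is biased. Their algorithm PLAN uses the principal's own actions as instruments and plans pessimistically. For linear models its suboptimality is
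$$\widetilde O\big(CH^2\,\tau\sqrt{nd/K}\big),\tag{1.1}$$
where $K$ is the number of trajectories, $H$ the horizon, $C$ the concentrability coefficient and $\tau$ the ill-posedness coefficient. The bound is the same for two types as for a continuum, and it is void when $\tau=\infty$.

We ask what the best guarantee is when there are $m$ types. The answer is given by
$$N(\varepsilon)=\frac{nd}{\varepsilon^2}+d\min\Big\{\frac{\tau^2}{\varepsilon^2},\frac1{\varepsilon^4}\Big\}+n\min\Big\{\frac{\tau^2}{\varepsilon^2},\frac1{\varepsilon^{2m}}\Big\}+\min\Big\{\frac{\tau^2}{\varepsilon^2},\frac1{\varepsilon^{4m-2}}\Big\}.\tag{1.2}$$
Up to logarithmic factors, $N(\varepsilon)$ trajectories are necessary and sufficient for suboptimality $CH^{3/2}\varepsilon$.

### Main Contributions

First, we prove the lower bound (1.2) for every fixed $m\ge2$, simultaneously in $n,d,\tau,C,H$ and $\varepsilon$. In the hard instances the type is exactly independent of the instrument, as the model requires.

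Second, we match the bound with an algorithm called **s**ubspace **i**dentification with **f**initely many **t**ypes (SIFT). Its main new step reduces an $n$-dimensional confounded regression to dimension $O(\log(1/\varepsilon))$ without an instrument.

Third, we show that the product $\tau^2nd$ is necessary when types are unrestricted. The gain over (1.1) in these parameters is therefore due to the finiteness of the types.

### 1.1 Related Work

**Strategic agents and instruments.** Harris et al. (2022) observed that a deployed decision rule is an instrument. Hu et al. (2025) extend the conditional-moment method of Yu et al. (2022) to online data. Liao, Ren and Yang (2026) study transport under confounding, with a bound that depends on instrument strength. Chen and Reiss (2011) give minimax lower bounds for instrumental regression with an unrestricted confounder. Dunker et al. (2014) and Saengkyongam et al. (2022) exploit full independence of the instrument, which still requires the instrument to affect the features.

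**Discrete heterogeneity and mixtures.** Finitely supported heterogeneity is a classical modelling device (Heckman and Singer, 1984), which Mroz (1999) applies to endogenous regressors. For the mixing law of an $m$-component Gaussian location mixture, the optimal rate is $K^{-1/(4m-2)}$ on the line (Heinrich and Kahn, 2018; Wu and Yang, 2020). In $\mathbb R^d$ it is $(d/K)^{1/4}+K^{-1/(4m-2)}$ (Doss et al., 2023).

These mixture results are the closest to ours. The exponents $4$ and $4m-2$, moment matching, and projection before moment estimation all appear there. Here the target is a regression matrix, the mixing weights are unknown measurable functions of the features, and there is an instrument. We know of no earlier minimax rate for this problem, and no counterpart of the term $n/\varepsilon^{2m}$.

**Other tools.** Projecting a multivariate response away from a confounded subspace appears in Bing, Ning and Xu (2022). We also use the determinant potential of linear bandits (Dani, Hayes and Kakade, 2008) and estimation by pairwise tests (Birgé, 1983). The factor $H^{3/2}$ is known for Gaussian dynamics (Kakade et al., 2020), and waiting states are a standard device in lower bounds (Domingues et al., 2021).

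### 1.2 Notation

Fix an integer $m\ge2$ and a number $A\ge2$. The constants $c,c_0,c_1,\dots$ and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $m$ and $A$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\Pi_{\mathcal V}$ for orthogonal projection onto $\mathcal V$, and $\varphi$ for the standard normal density. A vector $X$ is $a$-sub-Gaussian if $\mathbb E\exp((v^\top X)^2/a^2)\le2$ for every unit vector $v$.

### 1.3 Roadmap

§2 collects two estimation facts, §3 defines the model, and §4 describes SIFT. The theorems are in §5 and an application is in §6. The appendices contain the proofs.

## 2 Preliminaries

### 2.1 Cross Moments

The first fact is the standard combination of Bernstein's inequality with nets of the two unit spheres (Vershynin, 2018, Chapters 2 and 4).

**Lemma 2.1.** Let $X\in\mathbb R^p$ be $a$-sub-Gaussian and $Y\in\mathbb R^q$ be $b$-sub-Gaussian, with any dependence between them. Let $t\ge1$ and $k\ge p+q+t$. With probability at least $1-2e^{-t}$, the average of $k$ independent copies of $XY^\top$ is within $O(ab\sqrt{(p+q+t)/k})$ of its mean in operator norm.

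### 2.2 Polynomial Moments under Gaussian Noise

**Lemma 2.2.** Let $y=\bar y+\eta$, where $\bar y$ is $O(1)$-sub-Gaussian and $\eta\sim N(0,1)$ is independent of $(x,\bar y)$. Let $\mathcal Q$ be a finite set of functions $q(x,u)=\sum_{j<2m}q_j(x)u^j$ with $\mathbb Eq_j(x)^4\lesssim1$. For $\beta,\delta\in(0,1)$, from $O(\beta^{-2}\log(2|\mathcal Q|/\delta))$ copies of $(x,y)$ one can compute numbers $\widehat E[q]$ such that, with probability at least $1-\delta$,
$$|\widehat E[q]-\mathbb E\,q(x,\bar y)|\le\beta\quad\text{for all }q\in\mathcal Q.$$

*Proof.* The Hermite polynomials satisfy $\mathbb E\,\mathrm{He}_j(u+\eta)=u^j$. Hence $\sum_jq_j(x)\mathrm{He}_j(y)$ is unbiased and has variance $O(1)$. Apply the median-of-means estimator (Lugosi and Mendelson, 2019) and a union bound. ∎

## 3 Problem Setting

### 3.1 Model Formulation

At stage $h\in[H]$ the principal sees $s_h\in\mathbb R^d$ and takes an action $a_h$. An agent arrives whose private type $i_h$ is independent of the past and of $(s_h,a_h)$. The agent best responds, and the principal observes $o_h\sim F_h(\cdot\mid s_h,a_h,i_h)$. As in Yu et al. (2022), the agent's payoff and the observation channel are unrestricted, so $F_h$ can be any kernel. The next state is
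$$s_{h+1}=G^0_h(s_h,a_h,o_h)+\Theta_hx_h+f_h(i_h)+\eta_h,\qquad x_h=\phi_h(s_h,a_h,o_h)\in\mathbb R^n.$$
The offset $G_h^0$ and the embedding $\phi_h$ are known, and $\Theta_h\in\mathbb R^{d\times n}$ is unknown. The noise $\eta_h\sim N(0,I_d)$ is independent of everything drawn before it; its known variance has been scaled to one. The reward $R_h(s_h,a_h,o_h)\in[0,1]$ is known.

### 3.2 Offline Data Collection

The data are $K$ independent trajectories of states, actions and observations. They come from a behavior policy and a population whose type laws, kernels $F_h$ and effects $f_h$ are unknown. Dropping the index $h$, put $y=s_{h+1}-G_h^0$ and $U=f_h(i_h)$, so that
$$y=\Theta x+U+\eta.$$
We make three assumptions on the data at every stage.

**Assumption 3.1 (Finitely many types).** There are at most $m$ types. Moreover $\mathbb EU=0$, $\|U\|\le A$ and $\|\Theta\|\le A$.

**Assumption 3.2 (Continuous features).** The feature $x$ is centered and $A$-sub-Gaussian, with $\mathbb Exx^\top=I_n$. For each $k$, its projection onto any $k$-dimensional subspace has a density bounded by $A^k$.

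The density condition holds, for example, when $x$ is an arbitrary vector plus independent $N(0,A^{-2}I_n)$ measurement noise.

**Assumption 3.3 (Instrument strength).** Let $\tau\in[1,\infty]$. If $\tau<\infty$, a known embedding $z=\psi_h(s_h,a_h)\in\mathbb R^n$ is $A$-sub-Gaussian, and $W=\mathbb Exz^\top$ is known and satisfies $\|W^{-1}\|\le\tau$. If $\tau=\infty$, nothing is assumed.

When $z$ is isotropic and $\mathbb E[x\mid z]=Wz$, the bound $\|W^{-1}\|\le\tau$ is exactly the linear ill-posedness condition of Yu et al. (2022, §5.1.1). Remark 5.5 discusses unknown $W$.

### 3.3 Evaluation (Planning)

Policies are evaluated on a target population whose type laws, kernels and effects are given to the learner. The target shares $\Theta=(\Theta_h)_h$ with the data and is otherwise arbitrary. Let $J(\Theta,\pi)$ be the expected total reward on the target, and let $\pi^*$ be an optimal policy. We study
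$$\mathrm{SubOpt}(\pi)=J(\Theta,\pi^*)-J(\Theta,\pi).$$

## 4 The SIFT Algorithm

### 4.1 A First Look: Why Four Terms?

The confounder $U$ lies in a subspace of dimension at most $m$. Outside this subspace ordinary regression is unbiased, and it costs $nd/\varepsilon^2$.

A finitely valued variable cannot equal a continuous linear function of $x$. A bias of size $\varepsilon$ therefore leaves an excess residual variance of order $\varepsilon^2$. Finding its direction costs $d/\varepsilon^4$.

Within a confounded direction, the weights of $m$ atoms can absorb any small shift in the first $m-1$ moments. Exponentially many slopes can be hidden in this way, which costs $n/\varepsilon^{2m}$.

Finally, two competing models can both adjust their weights and agree in $2m-2$ moments. Separating them costs $1/\varepsilon^{4m-2}$. The main difficulty in the upper bound is to pay this last price without a factor of $n$.

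In each of the last three tasks, the instrument offers the alternative price $\tau^2/\varepsilon^2$ per parameter.

### 4.2 Two Procedures for a Scalar Response

Consider $y=\bar y+\eta$ with $\bar y=\theta^\top x+U$, where $\|\theta\|\le A$ and $U$ takes at most $m$ values in $[-A,A]$. A *candidate* is a pair $\alpha=(\theta_\alpha,f_\alpha)$ with $\|\theta_\alpha\|\le A$ and $f_\alpha\in[-A,A]^m$. Define
$$\mathcal Y_\alpha(x)=\{\theta_\alpha^\top x+f_{\alpha j}:j\in[m]\},\qquad P_\alpha(x,u)=\prod_{j=1}^m(u-\theta_\alpha^\top x-f_{\alpha j}).$$
For the true candidate, $\bar y\in\mathcal Y_\alpha(x)$ and $P_\alpha(x,\bar y)=0$.

#### 4.2.1 Shortlisting

The procedure $\mathrm{Shortlist}(\varepsilon)$ uses the parameters
$$M\asymp\log(1/\varepsilon),\qquad D\asymp\varepsilon^{-m},\qquad\rho\asymp1/D,\qquad\beta=1/(24MD),$$
whose constants are fixed in §A.2. Let $\mathcal N$ be a net of the candidates with mesh $c\beta$.

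Let $v_\alpha(x)\in\mathbb R^{m+1}$ be the coefficient vector of $P_\alpha(x,\cdot)$, and let $e$ be the coefficient vector of the constant polynomial $1$. For a tuple $(\alpha_1,\dots,\alpha_M)\in\mathcal N^M$, write $v_l=v_{\alpha_l}(x)$ and set
$$\Lambda_l=\rho^2I+\sum_{j\le l}v_jv_j^\top,\qquad \mathcal E=\{e^\top\Lambda_M^{-1}e\le D^2\},\qquad g_l(x)=\frac{\mathbf 1_{\mathcal E}}D\,v_l^\top\Lambda_M^{-1}e.\tag{4.1}$$
The identity
$$\sum_{l=1}^M(v_l^\top\Lambda_M^{-1}e)^2+\rho^2\|\Lambda_M^{-1}e\|^2=e^\top\Lambda_M^{-1}e\tag{4.2}$$
shows that $|g_l|\le1$. Let $\mathcal G$ contain the functions $g_l$ of all tuples.

A candidate $\alpha\in\mathcal N$ *survives* if $|\widehat E[gP_\alpha]|\le2\beta$ for every $g\in\mathcal G$. Start from the subspace $\mathcal L=\{0\}$. While some survivor has $\mathrm{dist}(\theta_\alpha,\mathcal L)\ge\varepsilon$, replace $\mathcal L$ by its span with $\theta_\alpha$. Return $\mathcal L$.

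#### 4.2.2 Selection

The procedure $\mathrm{Select}(\mathcal L,\varepsilon)$ uses $\kappa=1/(16m^2A)$ and $\varepsilon_1=c\,\varepsilon/\sqrt{\log(1/\varepsilon)}$. It takes an $\varepsilon_1$-net of the candidates whose slope lies in $\mathcal L$. For two net points $\alpha,\alpha'$, define a polynomial $q_{\alpha\alpha'}(x,\cdot)$ as follows.

- If $\mathcal Y_\alpha(x)$ and $\mathcal Y_{\alpha'}(x)$ are at distance less than $4\kappa\varepsilon$, it is zero.
- Otherwise, sort the union of the two sets. Place a simple root midway between any two adjacent points that belong to different sets. Choose the leading coefficient $\pm1$ so that the polynomial is positive on $\mathcal Y_\alpha(x)$.

The degree is at most $2m-1$, and $q_{\alpha'\alpha}=-q_{\alpha\alpha'}$. Return $\theta_\alpha$ for any $\alpha$ such that $\widehat E[q_{\alpha\alpha'}]>0$ whenever $\|\theta_{\alpha'}-\theta_\alpha\|\ge\varepsilon$. If there is no such $\alpha$, return $0$.

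### 4.3 The Full Algorithm

When $\tau<\infty$, put $\tilde z=W^{-\top}z$. Independence of the type and the instrument gives $\mathbb E\,y\tilde z^\top=\Theta$. Split the trajectories into four equal batches. At each stage, run the following steps, each on its own batch.

1. Let $\widehat B$ be the average of $yx^\top$.
2. If $\tau\le1/\varepsilon$, let $\mathcal V\subseteq\mathbb R^d$ be spanned by the top $\min\{m,d\}$ left singular vectors of the average of $y(x-\tilde z)^\top$. Otherwise, use the top $\min\{m,d\}$ eigenvectors of the average of $(y-\widehat Bx)(y-\widehat Bx)^\top$. Fix an orthonormal basis $(u_j)$ of $\mathcal V$.
3. For each scalar response $u_j^\top y$, set $\mathcal L_j=\mathbb R^n$ if $\tau\le\varepsilon^{-(m-1)}$. Otherwise set $\mathcal L_j=\mathrm{Shortlist}(\varepsilon_1/2)$.
4. If $\tau\le\varepsilon^{-(2m-2)}$, let $\hat\theta_j$ be the average of $(u_j^\top y)\Pi_{\mathcal L_j}\tilde z$. Otherwise set $\hat\theta_j=\mathrm{Select}(\mathcal L_j,\varepsilon)$.

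The estimate is $\widehat\Theta=\Pi_{\mathcal V^\perp}\widehat B+\sum_ju_j\hat\theta_j^\top$. Let
$$\mathcal M=\{\Theta':\|\Theta'_h-\widehat\Theta_h\|_F\le c_1\varepsilon\text{ for all }h\}.$$
Following PLAN, output a policy $\hat\pi$ that maximizes $\inf_{\Theta'\in\mathcal M}J(\Theta',\pi)$ to within $\varepsilon$.

## 5 Theoretical Results

### 5.1 Upper and Lower Bounds

The last assumption is the partial coverage condition of Yu et al. (2022), written for isotropic linear features.

**Assumption 5.1 (Partial coverage).** For some $C\ge1$, the features under $\pi^*$ and the target population satisfy $\mathbb E\,x_hx_h^\top\preceq C^2I_n$ for all $h$.

**Theorem 5.2 (Upper bound).** Suppose Assumptions 3.1–3.3 and 5.1 hold. Let $\varepsilon,\delta\in(0,1/2]$ and $\ell=\log(H/(\varepsilon\delta))$. If $K\ge c_2N(\varepsilon)\ell^{m+4}$, then with probability at least $1-\delta$, SIFT satisfies
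$$\max_h\|\widehat\Theta_h-\Theta_h\|_F\le c_1\varepsilon,\qquad\mathrm{SubOpt}(\hat\pi)\lesssim CH^{3/2}\varepsilon.$$

**Theorem 5.3 (Lower bound).** There is $c>0$ such that the following holds for all $n,d\ge1$, $\tau\in[1,\infty]$, $C\ge1$ and $H\ge4$. Suppose that
$$0<\varepsilon\le\min\Big\{c,\frac1{2C\sqrt H}\Big\},\qquad K\le\frac{c\,N(\varepsilon)}{\log^{2m-1}(1/\varepsilon)}.$$
Then every algorithm has $\mathbb E\,\mathrm{SubOpt}(\hat\pi)\ge c\,CH^{3/2}\varepsilon$ on some instance satisfying Assumptions 3.1–3.3 and 5.1. Likewise, every estimator has $\mathbb E\|\widehat\Theta_1-\Theta_1\|_F\ge\varepsilon/4$ on some such instance. In these instances $(z,x)$ is Gaussian with a law known to the learner.

The solution of $N(\varepsilon_K)=K$ is
$$\varepsilon_K\asymp\sqrt{\frac{nd}K}+\min\Big\{\tau\sqrt{\frac dK},\Big(\frac dK\Big)^{\frac14}\Big\}+\min\Big\{\tau\sqrt{\frac nK},\Big(\frac nK\Big)^{\frac1{2m}}\Big\}+\min\Big\{\frac\tau{\sqrt K},K^{-\frac1{4m-2}}\Big\}.$$
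When $\varepsilon_K$ lies in the range of Theorem 5.3, the minimax suboptimality is therefore $CH^{3/2}\varepsilon_K$ up to logarithms.

Even at the parametric rate, the factor $\tau\sqrt{nd}$ in (1.1) falls to $\sqrt{nd}+\tau\sqrt{n+d}$. As the instrument weakens, it stops helping with the three confounded tasks at the thresholds $\tau=\varepsilon^{-1}$, $\varepsilon^{-(m-1)}$ and $\varepsilon^{-(2m-2)}$.

### 5.2 The Role of the Assumptions

**Proposition 5.4 (Unrestricted types).** Replace the conditions on the types in Assumption 3.1 by the requirement that $U$ be centered and $A$-sub-Gaussian. Then the conclusions of Theorem 5.3 hold, in the same range of $\varepsilon$, for all $K\le\tau^2nd/(4\varepsilon^2)$.

The density condition cannot simply be dropped either. Take $n=d=1$ and $\tau=\infty$, and let $x$ equal a uniformly distributed type $i\in\{\pm1\}$. The models with $\Theta=\theta$ and $f(i)=-\theta i$ give the same data for every $\theta$.

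**Remark 5.5 (Unknown $W$).** Knowledge of $W$ is needed only for $\varepsilon^{-(m-1)}<\tau\le\varepsilon^{-(2m-2)}$. Above this range, SIFT ignores the instrument. Below it, $K\gtrsim\tau^2n\ell/\varepsilon^2$, so a fifth batch gives $\|\widehat W-W\|\le\varepsilon/\tau$ by Lemma 2.1. Then $\|\widehat W^{-1}\|\le2\tau$, and using $\widehat W$ changes $\mathbb E\,y\tilde z^\top$ by $O(\varepsilon)$ in operator norm. This affects only the constants in Appendix A.

## 6 Application: Strategic Regression

In strategic regression (Harris et al., 2022), a principal announces a rule, an agent presents a feature $x$, and the outcome is $r=\theta^\top x+f(i)+\eta$. Suppose that $\eta$ is standard Gaussian and that Assumptions 3.1–3.3 hold. This is the case $d=1$ of our estimation problem.

Over all response kernels, the sample complexity of learning $\theta$ with no informative instrument is $\widetilde\Theta(n\varepsilon^{-2m}+\varepsilon^{-(4m-2)})$. For two types it is $\widetilde\Theta(n\varepsilon^{-4}+\varepsilon^{-6})$. In particular, a principal who has never changed the announced rule can still learn the causal coefficients.

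## 7 Conclusion

For finitely many types and continuous features, we have determined the minimax suboptimality in linear strategic MDPs up to logarithms. Several questions remain. We do not track the dependence of the constants on $m$, and we use the known Gaussian law of the transition noise. The case of unknown $W$ is open in the middle range of Remark 5.5. Finally, Shortlist takes time exponential in $n$, and we do not know whether $n/\varepsilon^{2m}$ can be attained in polynomial time.

## Appendix A. Proof of Theorem 5.2

Fix a stage. Put $\Gamma=\mathbb EUx^\top$ and $B=\mathbb Eyx^\top=\Theta+\Gamma$. Each concentration event below is taken with failure probability a small constant times $\delta/H$, so that all of them hold together with probability at least $1-\delta$. The proof rests on three lemmas, proved in §§A.1–A.3.

**Lemma A.1.** Under the conditions of Theorem 5.2, Steps 1 and 2 give $\|\widehat B-B\|_F\le\varepsilon$ and $\|\Pi_{\mathcal V^\perp}\Gamma\|_F\lesssim\varepsilon$.

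**Lemma A.2.** With $O(n\varepsilon^{-2m}\ell^4)$ samples, $\mathrm{Shortlist}(\varepsilon)$ returns a subspace with $\dim\mathcal L\lesssim\log(1/\varepsilon)$ and $\mathrm{dist}(\theta,\mathcal L)\le2\varepsilon$.

**Lemma A.3.** Suppose $\dim\mathcal L\lesssim\ell$ and $\mathrm{dist}(\theta,\mathcal L)\le\varepsilon_1$. With $O(\varepsilon^{-(4m-2)}\ell^2)$ samples, $\mathrm{Select}(\mathcal L,\varepsilon)$ returns a vector within $2\varepsilon$ of $\theta$.

*Proof of Theorem 5.2.* Given the first two batches, $u_j^\top y$ is a scalar response as in §4.2, with slope $\theta_j=\Theta^\top u_j$. When Step 4 uses the instrument, Lemma 2.1 gives
$$\|\hat\theta_j-\Pi_{\mathcal L_j}\theta_j\|\lesssim\tau\sqrt{(\dim\mathcal L_j+\ell)/K}.\tag{A.1}$$
We check that $\|\hat\theta_j-\theta_j\|\lesssim\varepsilon$ in each regime.

- If $\tau\le\varepsilon^{-(m-1)}$, then $N(\varepsilon)\ge n\tau^2/\varepsilon^2$, and (A.1) suffices.
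- If $\tau>\varepsilon^{-(m-1)}$, then $N(\varepsilon)\ge n\varepsilon^{-2m}$. Since $\varepsilon_1^{-2m}\lesssim\varepsilon^{-2m}\ell^m$, Lemma A.2 gives $\dim\mathcal L_j\lesssim\ell$ and $\mathrm{dist}(\theta_j,\mathcal L_j)\le\varepsilon_1$. The last term of $N(\varepsilon)$ then pays for (A.1) when $\tau\le\varepsilon^{-(2m-2)}$, and for Lemma A.3 otherwise.

Now
$$\widehat\Theta-\Theta=\Pi_{\mathcal V^\perp}(\widehat B-B)+\Pi_{\mathcal V^\perp}\Gamma+\sum_ju_j(\hat\theta_j-\theta_j)^\top.$$
With Lemma A.1, this gives $\|\widehat\Theta-\Theta\|_F\le c_1\varepsilon$ at every stage. In particular, the true model lies in $\mathcal M$.

By the choice of $\hat\pi$,
$$\mathrm{SubOpt}(\hat\pi)\le\varepsilon+\sup_{\Theta'\in\mathcal M}\big[J(\Theta,\pi^*)-J(\Theta',\pi^*)\big].$$
Consider the trajectory laws of $\pi^*$ under $\Theta$ and $\Theta'$, with the types included. By the chain rule and Assumption 5.1, their KL divergence is
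$$\frac12\sum_h\mathbb E\|(\Theta_h-\Theta_h')x_h\|^2\le2HC^2c_1^2\varepsilon^2.$$
The total reward lies in $[0,H]$, so Pinsker's inequality completes the proof. ∎

### A.1 Proof of Lemma A.1

The vector $y$ is $O(1)$-sub-Gaussian. By Lemma 2.1,
$$\|\widehat B-B\|_F^2\lesssim\min\{n,d\}(n+d+\ell)/K\lesssim nd\,\ell/K.$$
This proves the first claim when $c_2$ is large.

The second claim is trivial for $d\le m$, so assume $d>m$. The columns of $\Gamma$ lie in the span of the values of $U$. Hence $\Gamma$ has rank at most $m$, and it suffices to bound $\Pi_{\mathcal V^\perp}\Gamma$ in operator norm.

*Case $\tau\le1/\varepsilon$.* Here $N(\varepsilon)\ge\tau^2(n+d)/\varepsilon^2$. The average $\widehat\Gamma$ of $y(x-\tilde z)^\top$ has mean $\Gamma$, and Lemma 2.1 gives $\|\widehat\Gamma-\Gamma\|\le\varepsilon$. The $(m+1)$-st singular value of $\widehat\Gamma$ is thus at most $\varepsilon$. Therefore $\|\Pi_{\mathcal V^\perp}\Gamma\|\le2\varepsilon$.

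*Case $\tau>1/\varepsilon$.* Here $N(\varepsilon)\ge d/\varepsilon^4$. Let $\Sigma=\mathbb E(U-\Gamma x)(U-\Gamma x)^\top$, which has rank at most $m$. Given $\widehat B$, the vector $y-\widehat Bx$ is $O(1)$-sub-Gaussian with second moment
$$I+\Sigma+(B-\widehat B)(B-\widehat B)^\top.$$
Its empirical second moment is therefore within $2\varepsilon^2$ of $I+\Sigma$. By Weyl's inequality, every unit vector $u\perp\mathcal V$ has $u^\top\Sigma u\le4\varepsilon^2$.

Let $b=\|\Gamma^\top u\|$, and suppose $b>0$. The variable $u^\top\Gamma x$ has density at most $A/b$. With probability at least $1/2$, it is at distance at least $b/(4mA)$ from every possible value of $u^\top U$. Hence $u^\top\Sigma u\ge b^2/(32m^2A^2)$, and so $b\lesssim\varepsilon$. ∎

### A.2 Proof of Lemma A.2

We first fix the constants. Choose $c_3$ and $c_4$ so that
$$\mathbb E\|(1,\bar y,\dots,\bar y^m)\|\le c_3,\qquad \mathbb E\|v_\alpha(x)\|^2\le c_4\quad\text{for all candidates }\alpha.$$
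Let $c_5=A\sqrt{2\pi}\exp(4)$, and choose $\gamma\in(0,1)$ with $2c_5\sqrt{2m\gamma}\le1/8$. Set $D=(\gamma\varepsilon)^{-m}$ and $\rho=1/(4c_3D)$. Take an even $M\asymp\log(1/\varepsilon)$ with
$$(m+1)\log_2(1+8c_4M/\rho^2)\le M/2.\tag{A.2}$$

**Step 1: a point near the truth survives.** We have $\log(|\mathcal G||\mathcal N|)\lesssim n\log^2(1/\varepsilon)$ and $\beta^{-2}\lesssim\varepsilon^{-2m}\log^2(1/\varepsilon)$. By Lemma 2.2, all the estimates $\widehat E[gP_\alpha]$ are accurate to within $\beta$. Every survivor therefore satisfies
$$|\mathbb E\,g(x)P_\alpha(x,\bar y)|\le3\beta\quad\text{for all }g\in\mathcal G.\tag{A.3}$$
Let $\alpha^\circ$ be a net point nearest to the true candidate. One factor of $P_{\alpha^\circ}(x,\bar y)$ is at most $|(\theta-\theta_{\alpha^\circ})^\top x|+c\beta$ in absolute value. The product of the other factors has bounded second moment. For small $c$ this gives $\mathbb E|P_{\alpha^\circ}(x,\bar y)|\le\beta$, so $\alpha^\circ$ survives. Hence $\mathrm{dist}(\theta,\mathcal L)\le2\varepsilon$.

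It remains to prove that $\dim\mathcal L<M$. Suppose instead that the procedure adds survivors $\alpha_1,\dots,\alpha_M$, and use the notation (4.1) for this tuple.

**Step 2: $\mathbb P(\mathcal E)\ge1/2$.** Apply Gram–Schmidt to $\theta_{\alpha_1},\dots,\theta_{\alpha_M}$. Let $\xi\in\mathbb R^M$ be the coordinates of $x$ in the resulting orthonormal system. By the greedy rule,
$$t_l:=\theta_{\alpha_l}^\top x=b_l\xi_l+(\text{a linear function of }\xi_1,\dots,\xi_{l-1}),\qquad b_l\ge\varepsilon.$$
The vector $v_l$ is a polynomial in $t_l$ with leading term $(-t_l)^me$. Define
$$\lambda_l=\frac{\Lambda_{l-1}^{-1}e}{(e^\top\Lambda_{l-1}^{-1}e)^{1/2}},$$
which depends only on $\xi_1,\dots,\xi_{l-1}$. Say that step $l$ *stalls* if $e^\top\Lambda_{l-1}^{-1}e>D^2$ and $|\lambda_l^\top v_l|<1$.

Fix $\xi_1,\dots,\xi_{l-1}$ with $e^\top\Lambda_{l-1}^{-1}e>D^2$. Then $\lambda_l^\top v_l$ is a polynomial of degree $m$ in $\xi_l$. Its leading coefficient has modulus
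$$b_l^m\,\lambda_l^\top e>\varepsilon^mD=\gamma^{-m}.$$
A stall forces $\xi_l$ to lie within $\gamma$ of one of the $m$ complex roots. This confines $\xi_l$ to a set of length at most $2m\gamma$.

If $\xi$ were standard Gaussian, successive conditioning would show that any given $M/2$ steps all stall with probability at most $(2m\gamma)^{M/2}$. On the ball $\|\xi\|^2\le8M$, Assumption 3.2 bounds the actual density of $\xi$ by $c_5^M$ times the Gaussian density. The complement of the ball has probability at most $1/8$ by Markov's inequality. Thus
$$\mathbb P(\text{at least }M/2\text{ steps stall})\le\tfrac18+\big(2c_5\sqrt{2m\gamma}\big)^M\le\tfrac14.$$

On $\mathcal E^c$ we have $e^\top\Lambda_{l-1}^{-1}e>D^2$ for every $l$, because $\Lambda_{l-1}\preceq\Lambda_M$. By Cauchy–Schwarz, each step that does not stall then satisfies
$$\frac{\det\Lambda_l}{\det\Lambda_{l-1}}=1+v_l^\top\Lambda_{l-1}^{-1}v_l\ge1+(\lambda_l^\top v_l)^2\ge2.$$
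With probability at least $7/8$ we have $\sum_l\|v_l\|^2\le8c_4M$. In that event (A.2) gives $\det\Lambda_M/\det\Lambda_0\le2^{M/2}$, so $\mathcal E^c$ forces at least $M/2$ stalls. Hence $\mathbb P(\mathcal E^c)\le1/4+1/8<1/2$.

**Step 3: contradiction.** On $\mathcal E$, expanding $e=\Lambda_M\Lambda_M^{-1}e$ gives
$$e=D\sum_lg_l(x)v_l+\rho^2\Lambda_M^{-1}e.$$
By (4.2), the last vector has norm at most $\rho D$. Read this as an identity between polynomials in $u$, evaluate it at $u=\bar y$, and integrate over $\mathcal E$. By (A.3),
$$\tfrac12\le\mathbb P(\mathcal E)\le3MD\beta+c_3\rho D=\tfrac18+\tfrac14,$$
which is false. ∎

### A.3 Proof of Lemma A.3

The net contains a point $\alpha^\circ$ whose slope is within $2\varepsilon_1$ of $\theta$ and whose atoms are within $\varepsilon_1$ of the true ones. Let $\mathcal B$ be the event
$$|(\theta-\theta_{\alpha^\circ})^\top x|+\varepsilon_1>\kappa\varepsilon.$$
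Since $x$ is sub-Gaussian, $\mathbb P(\mathcal B)\le2\varepsilon^p$. The exponent $p$ can be made as large as we wish by decreasing the constant in $\varepsilon_1$. Outside $\mathcal B$, the variable $\bar y$ is within $\kappa\varepsilon$ of $\mathcal Y_{\alpha^\circ}(x)$.

Take any net point $\alpha$ with $\|\theta_\alpha-\theta_{\alpha^\circ}\|\ge\varepsilon$. The variable $(\theta_\alpha-\theta_{\alpha^\circ})^\top x$ has density at most $A/\varepsilon$. The sets $\mathcal Y_\alpha(x)$ and $\mathcal Y_{\alpha^\circ}(x)$ are closer than $4\kappa\varepsilon$ only when this variable falls in one of $m^2$ intervals of length $8\kappa\varepsilon$. That has probability at most $1/2$.

When the two sets are $4\kappa\varepsilon$-separated, every root of $q_{\alpha^\circ\alpha}(x,\cdot)$ is at distance at least $2\kappa\varepsilon$ from both sets. Outside $\mathcal B$ we then have $q_{\alpha^\circ\alpha}(x,\bar y)\ge(\kappa\varepsilon)^{2m-1}$. When they are not separated, the polynomial is zero. Its second moment is $O(1)$, so for large $p$,
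$$\mathbb E\,q_{\alpha^\circ\alpha}(x,\bar y)\ge\big(\tfrac12-\mathbb P(\mathcal B)\big)(\kappa\varepsilon)^{2m-1}-O\big(\mathbb P(\mathcal B)^{1/2}\big)\ge\tfrac14(\kappa\varepsilon)^{2m-1}.$$

The logarithm of the size of the net is $O(\ell^2)$. Apply Lemma 2.2 with accuracy $(\kappa\varepsilon)^{2m-1}/8$. Then $\alpha^\circ$ passes all of its tests. By antisymmetry, every $\alpha$ as above fails its test against $\alpha^\circ$. The output is therefore within $\varepsilon+2\varepsilon_1\le2\varepsilon$ of $\theta$. ∎

## Appendix B. Proofs of Theorem 5.3 and Proposition 5.4

The four terms of $N(\varepsilon)$ all have the form $d'n'\min\{\tau^2\varepsilon^{-2},\varepsilon^{-2k}\}$, with
$$(d',n',k)=(d,n,1),\quad(d,1,2),\quad(1,n,m),\quad(1,1,2m-1).$$
Fix one of these triples. For $\omega\in\{\pm1\}^{d'\times n'}$, let $\Theta_\omega$ be $\varepsilon\omega/\sqrt{d'n'}$, padded with zeros to size $d\times n$. Throughout, $(z,x)$ has the law given by
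$$x=z/\tau+\sqrt{1-\tau^{-2}}\,\xi,\qquad z,\xi\sim N(0,I_n)\text{ independent}.\tag{B.1}$$
This law satisfies Assumptions 3.2 and 3.3. We write $\mathbb P_\omega$ for the law of $(z,x,y)$.

**Lemma B.1.** Let $\varepsilon\le c$. For each $\omega$ there is a population that satisfies Assumption 3.1 and (B.1), with type independent of $z$, such that
$$\mathrm{KL}(\mathbb P_\omega\|\mathbb Q)\lesssim(\varepsilon^{2k}+\varepsilon^2/\tau^2)\log^{2m-1}(1/\varepsilon).$$
The law $\mathbb Q$ does not depend on $\omega$.

**Lemma B.2.** Let $H\ge4$ and $C\sqrt H\varepsilon\le1/2$. Suppose that a family of populations obeying (B.1) has $K\,\mathrm{KL}(\mathbb P_\omega\|\mathbb Q)\le d'n'/8$ for all $\omega$. Then both conclusions of Theorem 5.3 hold on instances that use these populations and satisfy Assumption 5.1.

*Proof of Theorem 5.3.* Choose the triple with the largest term, which is at least $N(\varepsilon)/4$. For small $c$, Lemma B.1 gives the hypothesis of Lemma B.2. ∎

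*Proof of Proposition 5.4.* We use the reduced-form construction of Chen and Reiss (2011), with $(d',n')=(d,n)$. Let the type be $\xi$ in (B.1), and put $U=-\sqrt{1-\tau^{-2}}\,\Theta_\omega\xi$. Then $y=\Theta_\omega z/\tau+\eta$. Let $\mathbb Q$ be the law under which $y$ is an independent standard Gaussian. The divergence is $\varepsilon^2/(2\tau^2)$, so Lemma B.2 applies. ∎

### B.1 Proof of Lemma B.1

For the first triple, use a single type with $U=0$, and let $y$ be an independent standard Gaussian under $\mathbb Q$. The divergence is $\varepsilon^2/2$.

For the other triples, let $c_0\in(0,1/4)$ be a small constant and put
$$\Delta=\frac{\varepsilon\sqrt{16m\log(1/\varepsilon)}}{c_0}.$$
We take $\varepsilon$ small enough that $(m+1)\Delta\le1$. For a unit vector $v$ specified below, let $t=\varepsilon v^\top x/\Delta$, and let $\bar t$ be $t$ clipped to $[-c_0,c_0]$. Then $\mathbb E\bar t=0$ and $\mathbb P(t\ne\bar t)\le2\varepsilon^{8m}$.

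**Step 1: weights for the second and third triples.** Write $\Theta_\omega=\varepsilon uv^\top$ with unit vectors $u$ and $v$. In the second triple $v$ is the first coordinate vector, and in the third triple $u$ is.

Use $k$ types with effects $f(j)=\Delta g_ju$, where $g_j=j-(k+1)/2$. Let $p_1,\dots,p_k$ be the Lagrange polynomials of the nodes $g_j$, and define
$$w_j(\bar t)=\frac1k\sum_{l=1}^kp_j(g_l-\bar t).$$
For every polynomial $q$ of degree less than $k$, interpolation gives
$$\sum_jw_j(\bar t)\,q(g_j+\bar t)=\frac1k\sum_lq(g_l).$$
In particular, the weights sum to one, and $\mathbb E\sum_jw_j(\bar t)g_j=-\mathbb E\bar t=0$.

For the third triple, define $\mathbb Q$ by $y=\Delta g_Ju+\eta$, with $J$ uniform and independent of $(z,x)$. For the second, define it by $y=\eta$. Neither law depends on $\omega$. In both cases, $\sum_jw_j(\bar t)\delta_{\Delta(g_j+\bar t)}$ has the same moments of order less than $k$ as the mixing law of $\mathbb Q$ along $u$.

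**Step 2: weights for the fourth triple.** Now $\omega=\pm1$ and $\Theta_\omega=\omega\varepsilon uv^\top$, where $u$ and $v$ are the first coordinate vectors. Consider the $2m$ nodes
$$j\pm(1/4+\bar t),\qquad j\in[m].$$
The plus and minus nodes alternate along the line. The divided difference on these nodes has coefficients of alternating sign, and it annihilates polynomials of degree less than $2m-1$.

Normalize its positive and negative parts, which have equal mass. This gives strictly positive probability vectors $w^+(\bar t)$ and $w^-(\bar t)$, continuous in $\bar t$. The two measures $\sum_jw_j^\omega(\bar t)\delta_{j+\omega(1/4+\bar t)}$ have the same moments of order less than $k=2m-1$.

Their means agree and $\mathbb E\bar t=0$. Hence $\mu=\mathbb E\sum_jw^\omega_j(\bar t)(j+\omega/4)$ does not depend on $\omega$. Use the weights $w=w^\omega$ and the effects $f(j)=\Delta(j+\omega/4-\mu)u$. Under $\mathbb Q$, let $y$ given $(z,x)$ have the law
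$$\sum_jw_j^+(\bar t)\,N\big(\Delta(j+1/4+\bar t-\mu)u,\;I_d\big).$$

**Step 3: making the type independent of the instrument.** Choose $c_0$ so that, in every case, $w_j(\bar t)$ lies between $\frac34w_j(0)$ and $\frac54w_j(0)$. Put
$$\bar w_j=\mathbb Ew_j(\bar t),\qquad r_j(z)=\mathbb E[w_j(\bar t)\mid z]-\bar w_j,\qquad\mathbb P(i=j\mid z,x)=w_j(\bar t)-r_j(z).$$
These conditional probabilities are at least $w_j(0)/4>0$, and they sum to one. Also $\mathbb P(i=j\mid z)=\bar w_j$, so the type is independent of $z$. By Steps 1 and 2, $\mathbb EU=0$.

The population draws $i\sim\bar w$ and then draws $x$ from its conditional law given $(z,i)$. Under (B.1), conditional expectation given $z$ multiplies the Hermite components of degree $l$ by $\tau^{-l}$. Consequently
$$\mathbb E\,r_j(z)^2\le\tau^{-2}\,\mathrm{Var}(w_j(\bar t))\le\tau^{-2}.\tag{B.2}$$

**Step 4: the divergence.** Let $a\le1$. Let $Q$ be a probability measure on $[-a,a]$. Let $\nu$ be a signed measure on $[-a,a]$, with total variation norm $\|\nu\|$, that annihilates polynomials of degree less than $l$, where $l<2m$. Taylor's theorem gives
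$$|\nu*\varphi(s)|\lesssim\|\nu\|a^l(1+|s|)^le^{|s|}\varphi(s).$$
Since $Q*\varphi(s)\ge e^{-|s|-1/2}\varphi(s)$, it follows that
$$\int\frac{(\nu*\varphi)^2}{Q*\varphi}\lesssim\|\nu\|^2a^{2l}.\tag{B.3}$$

Condition on $(z,x)$. Under $\mathbb P_\omega$ and $\mathbb Q$, the law of $y$ differs only along $u$.

When $t=\bar t$, the difference of the two mixing laws is a sum of two signed measures on $[-(m+1)\Delta,(m+1)\Delta]$. The first has norm at most $2$ and annihilates polynomials of degree less than $k$. The second comes from the corrections $r_j(z)$; it has total mass zero and norm $\sum_j|r_j(z)|$. By $\mathrm{KL}\le\chi^2$ and (B.3), the conditional divergence is
$$O\Big(\Delta^{2k}+\Delta^2\sum_jr_j(z)^2\Big).$$

When $t\ne\bar t$, convexity bounds the conditional divergence by $(2+|v^\top x|)^2/2$. By Cauchy–Schwarz, this event contributes $O(\varepsilon^{4m})$ in expectation.

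Averaging and using (B.2), we obtain $\mathrm{KL}(\mathbb P_\omega\|\mathbb Q)\lesssim\Delta^{2k}+\Delta^2/\tau^2$. This proves the lemma. ∎

### B.2 Proof of Lemma B.2

An action is a pair $(z,S)\in\mathbb R^n\times\{\pm1\}^{d'\times n'}$. An observation is a pair $(x,o')\in\mathbb R^n\times\mathbb R^d$. The feature is $x$, the instrument is $z$, and the offset is $G^0=o'$. The initial state is $0$.

**Step 1: the data do not reveal the signs.** Draw $\omega_1,\dots,\omega_H$ independently and uniformly. At stage $h$ use $\Theta_{\omega_h}$ and the corresponding population, with $o'=0$. The behavior policy draws a fresh $z\sim N(0,I_n)$ and keeps $S$ fixed. The triples $(z,x,y)$ of different stages are then independent, so
$$I(\omega_h;\text{data})\le K\max_\omega\mathrm{KL}(\mathbb P_\omega\|\mathbb Q)\le d'n'/8.$$

The entries of $\omega_h$ are independent, so their individual informations sum to at most $d'n'/8$. By Pinsker's inequality, an entry with posterior mean $\bar\omega$ has information at least $\mathbb E\bar\omega^2/2$. The average of $\mathbb E|\bar\omega|$ over the entries is therefore at most $1/2$.

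Hence any guess of $\omega_h$ gets an expected fraction at least $1/4$ of the entries wrong. Apply this to the signs of $\widehat\Theta_1$. Each wrong sign costs $\varepsilon/\sqrt{d'n'}$ in absolute error. Cauchy–Schwarz then gives $\mathbb E\|\widehat\Theta_1-\Theta_1\|_F\ge\varepsilon/4$.

**Step 2: the target population.** The target has one type, with effect zero. Let $L$ be large, and let $e_j$ denote coordinate vectors. The *phase* of a state $s$ is the $p\in\{0,1,2,3\}$ for which $pL$ is nearest to its first coordinate. The reward is $1$ in phase $2$ and $0$ otherwise.

Let $v_0$ be the median of $|1+Z|$ for $Z\sim N(0,1)$. Put $\vartheta=1/(2\sqrt{d'})$ and
$$\varrho(s)=\frac12+\frac12\sin\Big(\vartheta\sum_{j\le d'}\mathrm{sign}(|s_j|-v_0)\Big).$$
The observation channel acts as follows.

- In phase $0$ at a stage $h\le H/2$, it starts a test with probability $1/H$. It then draws $l$ uniformly from $[n']$ and outputs $x=C\sqrt{Hn'}\,e_l$ and $o'=Le_1+\sum_{j\le d'}S_{jl}e_j$.
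- In phase $1$, it outputs $x=0$. It sets $o'=2Le_1$ with probability $\varrho(s-Le_1)$, and $o'=3Le_1$ otherwise.
- In all other cases it outputs $x=0$ and $o'=pLe_1$, where $p$ is the current phase.

Under every policy, $\mathbb Ex_hx_h^\top\preceq C^2I$. Thus Assumption 5.1 holds.

Put $\zeta=C\varepsilon\sqrt{H/d'}\le1/2$. A phase differs from the intended one only if the first noise coordinate exceeds $L/2-2$ in absolute value. We analyze the idealized process that always uses the intended phase. Its values differ from the true ones by at most $H^2\,\mathbb P(|Z|>L/2-2)$, uniformly over policies and signs. We choose $L$ so that this is negligible compared with $\varepsilon$.

**Step 3: the cost of a wrong sign.** Suppose a test starts at stage $h$ with index $l$. For $j\le d'$, the $j$-th coordinate of $s_{h+1}-Le_1$ is $S_{jl}+\zeta\omega_{h,jl}+\eta_j$. Define
$$\mu(a)=\mathbb E\,\mathrm{sign}(|1+a+Z|-v_0).$$
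Then $\mu(0)=0$. For $|a|\le1/2$, the derivative
$$\mu'(a)=2[\varphi(v_0-1-a)-\varphi(v_0+1+a)]$$
lies between a positive constant and $1$.

With $\mu_j=\mu(\zeta S_{jl}\omega_{h,jl})\in[-\zeta,\zeta]$, the probability of moving to phase $2$ is
$$\Psi(\mu_1,\dots,\mu_{d'})=\frac12+\frac12\,\mathrm{Im}\prod_j(\cos\vartheta+\mathrm i\,\mu_j\sin\vartheta).$$
On $[-\zeta,\zeta]^{d'}$, every subproduct has modulus at least $\cos^{d'}\vartheta\ge7/8$. Its argument is at most $d'\zeta\tan\vartheta\le C\sqrt H\varepsilon\le1/2$ in absolute value. Therefore
$$\partial_j\Psi=\frac{\sin\vartheta}2\,\mathrm{Re}\prod_{j'\ne j}(\cos\vartheta+\mathrm i\,\mu_{j'}\sin\vartheta)\gtrsim\frac1{\sqrt{d'}}.$$
Each wrong sign in column $l$ thus lowers $\Psi$ by at least $c\zeta/\sqrt{d'}$. Averaging over $l$, the loss relative to $S=\omega_h$ is at least $c\,C\sqrt H\varepsilon$ times the fraction of wrong entries of $S$.

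**Step 4: summing over stages.** A test starts at a given stage $h\le H/2$ with probability $(1-1/H)^{h-1}/H\ge1/(2H)$, whatever the policy. Reaching phase $2$ then earns $H-h-1\ge H/4$.

Before the test, the target trajectory carries no information about the signs. By Step 1, the expected fraction of wrong entries is at least $1/4$. Comparing with the policy that plays $S=\omega_h$ at stage $h$ gives
$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\gtrsim\lfloor H/2\rfloor\cdot\frac1{2H}\cdot\frac H4\cdot C\sqrt H\varepsilon\gtrsim CH^{3/2}\varepsilon.$$
This holds on average over the signs, and hence for some choice of them. ∎
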